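# A short convergence proof for a smoothing method for generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai, Hou and Wen rewrite the jointly convex generalized Nash equilibrium problem as a mathematical program with complementarity constraints (MPCC) and solve it by smoothing. They show that a limit point of Karush-Kuhn-Tucker points of the smoothed problems is C-stationary under MPCC-LICQ, and M-stationary if a second-order condition is added. We give a short proof based on the structure of their MPCC. One inner product shows that the multiplier of the inner stationarity equation tends to zero, and the limiting multipliers can then be written down. We keep their standing assumptions: the data are twice continuously differentiable, each cost is convex in the player's own variables, and the constraints are convex. Under these assumptions, every limit point is strongly stationary for their MPCC, without MPCC-LICQ and without any second-order condition.

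**Keywords:** generalized Nash equilibrium problem; Nikaido-Isoda function; smoothing method; M-stationary point; strongly stationary point

## 1 Introduction

The subject of this paper is the generalized Nash equilibrium problem with jointly convex constraints (GNEP). There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\Re^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\Re^n$ and pays the cost $\theta^\nu(x)$. The players share the strategy set

$$X=\{x\in\Re^n\mid g(x)\le 0\},\qquad g:\Re^n\to\Re^m. \tag{1.1}$$

A point $x^*\in X$ solves the GNEP if, for every $\nu$, the block $x^{*,\nu}$ solves

$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{*,-\nu})\quad\text{s.t. } (x^\nu,x^{*,-\nu})\in X.$$

Games with coupled constraints go back to Debreu [1]. Von Heusinger and Kanzow [2] characterized the normalized equilibria of the GNEP through a min-max problem for a regularized Nikaido-Isoda function. Lai, Hou and Wen [3] replaced the inner maximization by its Karush-Kuhn-Tucker (KKT) system and smoothed the resulting MPCC. Their main result [3, Theorem 3.1] concerns limit points of KKT points of the smoothed problems. Such a point is C-stationary if it satisfies the linear independence constraint qualification for MPCCs (MPCC-LICQ). It is M-stationary if, in addition, a weak second-order necessary condition (WSONC) holds along the sequence.

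The smoothing function in [3] had been applied to equilibrium constraints by Facchinei, Jiang and Qi [4]. The convergence analysis in [3] follows the pattern developed for general MPCCs by Fukushima and Pang [5] and Scholtes [6]. First, linear independence is used to make the multipliers converge. Then, if the limiting multipliers have the wrong signs, a critical direction is constructed along which the Hessian of the Lagrangian becomes negative. The recent analysis of Wang and Biegler [7] also uses an MPCC constraint qualification, and a second-order condition to go beyond C-stationarity.

Closer to our argument is work in which the lower level is a concave maximization problem. Stein and Still [8] smoothed the lower-level KKT system of a semi-infinite program and interpreted this as an interior point method. Stein [9] showed that KKT points of those smoothed problems may converge to a mere Fritz John point, and gave assumptions that exclude this. Guo, Ye and Zhang [10] used Wolfe duality to show that, under constraint qualifications, local solutions of min-max problems with a concave inner problem are strongly stationary for the MPCC reformulation. Their result concerns local solutions, whereas here we must treat limits of arbitrary KKT points of smoothed problems.

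We use the fact that, in the MPCC of [3], the objective is also the objective of the strongly concave inner problem. This gives the bound $\|\mu\|^2\le m\epsilon/(16\alpha)$, where $\mu$ is the multiplier of the inner stationarity equation, $\epsilon$ is the smoothing parameter and $\alpha$ is the regularization parameter. One passage to the limit then proves both parts of [3, Theorem 3.1]. No rank argument, critical direction or second derivative of the smoothing function is needed, and the proof invokes no result from the literature. Under the standing assumptions of [3] alone, it yields strong stationarity. For this MPCC, that answers the two questions in [3, Section 5], which ask for weaker hypotheses and for stronger conclusions based on the structure of the GNEP.

Section 2 lists the assumptions. Section 3 describes the method and proves the theorem. Section 4 gives two examples, and Section 5 contains closing remarks.

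As for notation, $\nabla g(x)$ is the transposed Jacobian of $g$, with columns $\nabla g_i(x)$, and a subscript on $\nabla$ selects a block of variables. The norm is Euclidean, vector inequalities are componentwise, and $u\perp v$ stands for $u^Tv=0$. The superscript $\nu$ refers to a player and the superscript $k$ to a term of a sequence.

## 2 Preliminaries

The following standing assumptions are those of [3].

**Assumption 2.1**

(i) Each $\theta^\nu:\Re^n\to\Re$ is twice continuously differentiable, and is convex in $x^\nu$ for fixed $x^{-\nu}$.

(ii) Each $g_i:\Re^n\to\Re$ is twice continuously differentiable and convex, and $X\neq\emptyset$.

Fix $\alpha>0$. The regularized Nikaido-Isoda function is

$$\Psi_\alpha(x,y)=\sum_{\nu=1}^N\big[\theta^\nu(x^\nu,x^{-\nu})-\theta^\nu(y^\nu,x^{-\nu})\big]-\frac{\alpha}{2}\|x-y\|^2 .$$

As background, we recall from [2] that the normalized Nash equilibria are the solutions with optimal value zero of

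$$\min_{x\in X}\ \max_{y\in X}\ \Psi_\alpha(x,y). \tag{2.1}$$

By Assumption 2.1(i), the sum defining $\Psi_\alpha$ is concave in $y$, so $-\nabla^2_{yy}\Psi_\alpha(x,y)-\alpha I$ is positive semidefinite. By Assumption 2.1(ii), so is each $\nabla^2g_i(y)$. Hence, for $\lambda\ge0$, the symmetric matrix

$$Q(x,y,\lambda)=-\nabla^2_{yy}\Psi_\alpha(x,y)+\sum_{i=1}^m\lambda_i\nabla^2 g_i(y)$$

satisfies

$$d^TQ(x,y,\lambda)\,d\ \ge\ \alpha\|d\|^2\quad\text{for all } d\in\Re^n. \tag{2.2}$$

## 3 The reformulation and convergence of the smoothing method

Write $z=(x,y,\lambda)\in\Re^n\times\Re^n\times\Re^m$ and

$$h(z)=\nabla_y\Psi_\alpha(x,y)-\nabla g(y)\lambda .$$

The map $h$ is continuously differentiable, with $\nabla_yh(z)=-Q(z)$. Substituting the KKT system of the inner problem into (2.1) gives

$$\begin{aligned}&\min\ \Psi_\alpha(x,y)\\ &\ \text{s.t. } h(z)=0,\qquad g(x)\le0,\qquad 0\le\lambda\perp-g(y)\ge0 .\end{aligned} \tag{3.1}$$

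This is Problem (3.3) of [3], where the notation $f(z)=\Psi_\alpha(x,y)$, $\bar g(z)=g(x)$, $G(z)=\lambda$ and $H(z)=-g(y)$ is used. Its Lagrangian is

$$L(z,\mu,\eta,\xi^G,\xi^H)=\Psi_\alpha(x,y)+h(z)^T\mu+g(x)^T\eta-\lambda^T\xi^G+g(y)^T\xi^H .$$

**Definition 3.1** A feasible point $\bar z=(\bar x,\bar y,\bar\lambda)$ of (3.1) is *critical* if there are multipliers such that

$$\begin{aligned}&\nabla_zL(\bar z,\bar\mu,\bar\eta,\bar\xi^G,\bar\xi^H)=0,\qquad \bar\eta\ge0,\qquad \bar\eta^Tg(\bar x)=0,\\ &\bar\xi^G_i=0\ \text{ if }\bar\lambda_i>0,\qquad \bar\xi^H_i=0\ \text{ if } g_i(\bar y)<0 .\end{aligned} \tag{3.2}$$

An index $i$ is *biactive* if $\bar\lambda_i=g_i(\bar y)=0$. The point $\bar z$ is

1. *C-stationary* if the multipliers can be chosen with $\bar\xi_i^G\bar\xi_i^H\ge0$ for all biactive $i$;
2. *M-stationary* if they can be chosen so that, for each biactive $i$, either $\bar\xi_i^G,\bar\xi_i^H>0$ or $\bar\xi_i^G\bar\xi_i^H=0$;
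3. *strongly stationary* if they can be chosen with $\bar\xi_i^G,\bar\xi_i^H\ge0$ for all biactive $i$.

Clearly (3) implies (2), and (2) implies (1).

For $\epsilon>0$, the method uses the function

$$\phi(a,b,\epsilon)=a+b-\sqrt{(a-b)^2+\epsilon}.$$

The equation $\phi=0$ says that $a+b>0$ and $(a+b)^2=(a-b)^2+\epsilon$. Thus

$$\phi(a,b,\epsilon)=0\iff a>0,\quad b>0,\quad ab=\frac{\epsilon}{4}. \tag{3.3}$$

At such a point the square root equals $a+b$, so

$$\frac{\partial\phi}{\partial a}=1-\frac{a-b}{a+b}=\frac{2b}{a+b},\qquad \frac{\partial\phi}{\partial b}=\frac{2a}{a+b}. \tag{3.4}$$

With $\Phi^\epsilon_i(z)=\phi(\lambda_i,-g_i(y),\epsilon)$ for $i=1,\dots,m$, the smoothed problem is

$$\begin{aligned}&\min\ \Psi_\alpha(x,y)\\ &\ \text{s.t. } h(z)=0,\qquad g(x)\le0,\qquad \Phi^\epsilon(z)=0 .\end{aligned} \tag{3.5}$$

We call $(z,\mu,\eta,\xi)$ a KKT point of (3.5) if $z$ is feasible, $\eta\ge0$, $\eta^Tg(x)=0$, and

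$$\nabla_z\big[\Psi_\alpha(x,y)+h(z)^T\mu+g(x)^T\eta+\Phi^\epsilon(z)^T\xi\big]=0. \tag{3.6}$$

**Lemma 3.1** *Under Assumption 2.1, every KKT point $(z,\mu,\eta,\xi)$ of (3.5) satisfies $\alpha\|\mu\|^2\le m\epsilon/16$.*

*Proof* Put $b_i=-g_i(y)$. By (3.3), we have $\lambda_i,b_i>0$ and $\lambda_ib_i=\epsilon/4$. Put $s_i=2\xi_i/(\lambda_i+b_i)$. By (3.4), the $y$-block and the $\lambda$-block of (3.6) read

$$\nabla_y\Psi_\alpha(x,y)-Q(z)\mu-\sum_{i=1}^m s_i\lambda_i\nabla g_i(y)=0,\qquad \nabla g_i(y)^T\mu=s_ib_i\quad(i=1,\dots,m). \tag{3.7}$$

Since $h(z)=0$, we have $\nabla_y\Psi_\alpha(x,y)=\sum_i\lambda_i\nabla g_i(y)$, and the first equation becomes

$$Q(z)\mu=\sum_{i=1}^m(1-s_i)\lambda_i\nabla g_i(y).$$

Take the inner product with $\mu$. By (2.2), the second equation in (3.7), and the inequality $s(1-s)\le1/4$ for real $s$,

$$\alpha\|\mu\|^2\le\mu^TQ(z)\mu=\sum_{i=1}^m(1-s_i)s_i\,\lambda_ib_i\le\frac{m\epsilon}{16}.\qquad\square$$

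**Theorem 3.1** *Let Assumption 2.1 hold. Let $(z^k,\mu^k,\eta^k,\xi^k)$ be a KKT point of (3.5) for $\epsilon=\epsilon^k$, where $\epsilon^k\to0^+$, and let $\bar z=(\bar x,\bar y,\bar\lambda)$ be a limit point of $\{z^k\}$. Then $\bar z$ is a strongly stationary point of (3.1). In particular, it is M-stationary and C-stationary.*

*Proof* Pass to a subsequence with $z^k\to\bar z$. By (3.3) and continuity, $\bar z$ is feasible for (3.1). Lemma 3.1 gives $\mu^k\to0$, so the $x$-block of (3.6) yields

$$\nabla g(x^k)\eta^k=-\nabla_x\Psi_\alpha(x^k,y^k)-\nabla_xh(z^k)\mu^k\ \longrightarrow\ -\nabla_x\Psi_\alpha(\bar x,\bar y). \tag{3.8}$$

Let $\hat y$ be any one of the points $y^k$, fixed from now on. Then $g(\hat y)<0$ by (3.3). By convexity, $g_i(\hat y)\ge g_i(x^k)+\nabla g_i(x^k)^T(\hat y-x^k)$. Multiplying by $\eta_i^k\ge0$, summing, and using $(\eta^k)^Tg(x^k)=0$, we get

$$\sum_{i=1}^m\eta_i^k\,|g_i(\hat y)|\le(x^k-\hat y)^T\nabla g(x^k)\eta^k .$$

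The right side is bounded by (3.8). Hence $\{\eta^k\}$ is bounded, and any limit point $\bar\eta$ of it satisfies

$$\nabla_x\Psi_\alpha(\bar x,\bar y)+\nabla g(\bar x)\bar\eta=0,\qquad\bar\eta\ge0,\qquad\bar\eta^Tg(\bar x)=0. \tag{3.9}$$

Now choose $\bar\mu=0$, $\bar\xi^G=0$ and $\bar\xi^H=-\bar\lambda$. With these multipliers,

$$L(z,\bar\mu,\bar\eta,\bar\xi^G,\bar\xi^H)=\Psi_\alpha(x,y)+g(x)^T\bar\eta-g(y)^T\bar\lambda .$$

This function does not depend on $\lambda$. At $\bar z$, its $x$-gradient vanishes by (3.9), and its $y$-gradient is $h(\bar z)=0$. If $g_i(\bar y)<0$, then $\bar\xi_i^H=-\bar\lambda_i=0$ by complementarity. So (3.2) holds. At a biactive index, $\bar\xi^G_i=0$ and $\bar\xi_i^H=-\bar\lambda_i=0$. Therefore $\bar z$ is strongly stationary. $\square$

Theorem 3.1 of [3] has the same hypotheses together with MPCC-LICQ at $\bar z$ and, in its second part, WSONC at each $z^k$. Its two conclusions are C-stationarity and M-stationarity of $\bar z$. Both parts are therefore contained in the theorem above.

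## 4 Examples

The method is unchanged, and numerical results for it can be found in [3]. The two examples below are solved in closed form.

**Example 4.1** The bound in Lemma 3.1 is attained, and Theorem 3.1 covers cases in which MPCC-LICQ fails. Take $n=m=N$, $\theta^\nu\equiv0$ and $g(x)=-x$. Then $h(z)=\alpha(x-y)+\lambda$ and $Q(z)=\alpha I$. Let $e=(1,\dots,1)^T$ and $t=\sqrt{\epsilon/(4\alpha)}$. Substitution shows that

$$x=0,\quad y=te,\quad\lambda=\alpha te,\quad\mu=-\frac t2e,\quad\eta=\frac{\alpha t}{2}e,\quad\xi=\frac{(1+\alpha)t}{4}e$$

is a KKT point of (3.5), with $s_i=1/2$ for all $i$. Here $\alpha\|\mu\|^2=m\epsilon/16$.

As $\epsilon\to0^+$, the points tend to $\bar z=0$. There, MPCC-LICQ would require the $4N$ gradients of $h_i(z)$, $g_i(x)$, $\lambda_i$ and $-g_i(y)$ to be linearly independent in $\Re^{3N}$, which is impossible. Thus [3, Theorem 3.1] does not apply, while Theorem 3.1 shows that $\bar z$ is strongly stationary.

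**Example 4.2** The structure of (3.1) matters. Consider the following standard type of MPCC, which is not of the form (3.1):

$$\min\ -a-b\quad\text{s.t. } 0\le a\perp b\ge0.$$

By (3.3) and (3.4), the point $a=b=\sqrt\epsilon/2$ is a KKT point of its smoothed version, with $\xi=1$. These points tend to the origin, where MPCC-LICQ holds and the unique multipliers are $\bar\xi^G=\bar\xi^H=-1$. The origin is C-stationary but not M-stationary. So the second-order condition cannot be dropped for arbitrary MPCCs.

## 5 Remarks

We have proved the convergence theorem of [3] from one estimate for the multiplier $\mu$. Some comments on the argument are in order.

(i) The theorem, like the one in [3], is a statement about the particular problem (3.1). The proof in [3] carries over to other sufficiently smooth MPCCs. Ours relies on the structure of (3.1), as Example 4.2 shows it must.

(ii) No constraint qualification has to be assumed because feasibility of a single smoothed problem already supplies a Slater point $\hat y$ of $X$. Bounding multipliers by means of such a point is classical; compare [11].

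(iii) The constraints $h(z)=0$ and $\Phi^\epsilon(z)=0$ describe the central path of the inner problem, as in [8]. The calculation in Lemma 3.1 is akin to the usual estimates along central paths in interior point theory [12].

(iv) The Hessian in WSONC involves second derivatives of $h$, and hence in general third derivatives of $\theta^\nu$ and $g$. The present proof uses only the two derivatives provided by Assumption 2.1.

(v) As in [3], the existence of the KKT points and of a limit point is a hypothesis. The conclusion is stationarity, and we do not claim that $\bar x$ is always an equilibrium.

## References

1. Debreu, G: A social equilibrium existence theorem. Proc. Natl. Acad. Sci. USA **38**, 886-893 (1952)
2. von Heusinger, A, Kanzow, C: Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. Comput. Optim. Appl. **43**, 353-377 (2009)
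3. Lai, J-F, Hou, J, Wen, Z-C: A smoothing method for a class of generalized Nash equilibrium problems. J. Inequal. Appl. **2015**, 90 (2015)
4. Facchinei, F, Jiang, H, Qi, L: A smoothing method for mathematical programs with equilibrium constraints. Math. Program. **85**, 107-134 (1999)
5. Fukushima, M, Pang, JS: Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In: Ill-Posed Variational Problems and Regularization Techniques, pp. 99-110. Springer, Berlin (1999)
6. Scholtes, S: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **11**, 918-936 (2001)
7. Wang, K, Biegler, LT: Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389 (2026)
8. Stein, O, Still, G: Solving semi-infinite optimization problems with interior point techniques. SIAM J. Control Optim. **42**, 769-788 (2003)
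9. Stein, O: On Karush-Kuhn-Tucker points for a smoothing method in semi-infinite optimization. J. Comput. Math. **24**, 719-732 (2006)
10. Guo, L, Ye, JJ, Zhang, J: Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs. arXiv:2303.01474 (2023)
11. Gauvin, J: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. **12**, 136-138 (1977)
12. Nesterov, Y, Nemirovskii, A: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
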